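# Entropy Numbers for MLPs: When Do the Layers Add Up?

Claude

*Autonomous unpublished manuscript*

The usual way to bound the covering numbers of a multilayer network is to cover each layer and multiply. This charges the network for everything its layers can do, although a hidden layer is evaluated only on the image of its predecessors and is observed only through its successors. We ask how much this overestimates, for layers built from kernels with rapidly decaying spectra.

The answer has three parts. For periodic kernels with eigenvalues $\exp(-\tau|\nu|^p)$, $p>1$, the entropy of the network is asymptotically *equal* to the sum of the entropies of its layers precisely when each layer of largest input width is less than $p$ times as wide as the narrowest point before it. The same analysis gives the growth exponent of every architecture: hidden layers can multiply the effective input dimension by $p$, and by no more. For the ordinary Gaussian kernel, the entropies add precisely when the layers of largest input width come first. Whenever they add, the leading constant is explicit and independent of the bounds on the weights.

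## 1 Introduction

Smola et al. [2000] bound the entropy numbers of convex combinations of kernels through the eigenvalues of the kernel, and pass to multilayer perceptrons (MLPs) by a concatenation inequality. For identical layers in dimension $d$ with a spectrum decaying like $\exp(-|\omega|^p)$, their Corollary 21.17 gives the network the rate of a single layer, with $\ln\epsilon_n^{-1}$ of order $\ln^{p/(p+d)}n$. They infer that depth does not make such a class effectively richer.

Behind this rate is a sum with one term per layer. Is every term really there? One might expect not. A network with two inputs evaluates a hidden function of three variables on a surface only. A scalar output merges all hidden coordinates, and small weights make each layer a strong contraction. We show that, up to a sharp threshold on the widths, none of these effects changes even the leading constant. Thus $l$ identical layers have $l$ times the entropy of one, and layers wider than the input can change the rate itself.

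Earlier work is of three kinds. For single classes of analytic functions, sharp asymptotics go back to Kolmogorov and Tikhomirov [1961]; see Allard and Bölcskei [2024] for refinements. The rate quoted above is that of periodic kernels. For the Gaussian kernel on a cube the order is different and was found by Kühn [2011]; see also Steinwart and Fischer [2019]. We claim nothing new for one layer.

For compositions, layerwise upper bounds already appear in Haussler [1992] and Bartlett [1998]. Ou and Bölcskei [2024] determine the entropy of finite ReLU networks up to constant factors. Sonoda et al. [2025] study growth in depth, and construct special expanding layers with a memory for which the layerwise bound has the right order. These results do not give leading constants, and their lower bounds do not cover the kernel layers studied here.

The third line computes dimensions of polynomial networks from Jacobian ranks and studies their identifiability [Kileel et al., 2019, Usevich et al., 2025, Kohn et al., 2026]. We share its use of ranks and high powers, but need quantitative control as the number of parameters tends to infinity.

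Section 2 fixes the classes and collects standard estimates. Section 3 treats periodic kernels and Section 4 the Gaussian kernel. Section 5 draws a consequence for learning. One appendix shows that additivity can fail at $p=1$, and a second contains the proofs.

## 2 Tools from Approximation Theory

Let $\mathcal N(\epsilon,F)$ be the covering number of $F$ in the supremum norm, and $\epsilon_n(F)$ its functional inverse. We write
$$H(\epsilon,F):=\ln\mathcal N(\epsilon,F),\qquad L:=\ln(1/\epsilon).$$
Limits are taken as $\epsilon\to0$ with the architecture fixed. Vectors and frequencies carry the Euclidean norm, $|\alpha|$ is the total degree of a multi-index, and $e_v$ is the $v$-th unit vector. Constants $c,C>0$ may change from line to line.

**Definition 1 Networks**
Given classes $F_i$ of maps $\mathbb R^{d_{i-1}}\to\mathbb R^{d_i}$, put
$$\mathrm{MLP}:=\{f_l\circ\dots\circ f_1\mid f_i\in F_i\},\qquad r_i:=\min_{j\le i}d_j,\qquad w:=\max_{0\le i\le l}d_i .$$
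The network is *additive* if $H(\epsilon,\mathrm{MLP})\sim\sum_{i=1}^lH(\epsilon,F_i)$.

We call the $d_i$ widths. The number of kernel units within a layer is unrestricted. The main example of a layer is
$$\mathrm{co}_\Lambda(k):=\Big\{\sum_j\alpha_jk(x_j,\cdot)\ \Big|\ x_j\in\mathbb R^a,\ \alpha_j\in\mathbb R^b,\ \sum_j\|\alpha_j\|_{\ell_1}\le\Lambda\Big\},\tag{1}$$
where $\Lambda>0$ may differ between layers.

**Definition 2 Periodic layers**
Fix $p,\tau>0$ and let $\lambda_\nu:=e^{-\tau|\nu|^p}$ for $\nu\in\mathbb Z^a$. A periodic layer is a convex set $F$ of continuous $2\pi\mathbb Z^a$-periodic maps $\mathbb R^a\to\mathbb R^b$ such that, for some $c,C>0$,

1. $|\hat f(\nu)|\le C\lambda_\nu$ for all $f\in F$ and all $\nu$;
2. $F$ contains all the maps $\pm c\lambda_\nu\cos(\nu\cdot y)e_v$ and $\pm c\lambda_\nu\sin(\nu\cdot y)e_v$.

For $k(x,y)=\sum_\nu\lambda_\nu e^{\mathrm i\nu\cdot(x-y)}$ the closure of (1) is such a layer, since $\lambda_\nu\cos(\nu\cdot y)$ is the mean over $x$ of $k(x,y)\cos(\nu\cdot x)$, and likewise for the sine. Passing to closures changes no covering number. A ball of the reproducing kernel Hilbert space also qualifies, with $\tau/2$ in place of $\tau$. Linear programming and support vector regularization are therefore both covered. The case $p=2$ is the periodized Gaussian.

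**Definition 3 Gaussian layers**
A Gaussian layer is the class (1), or a centred ball of the reproducing kernel Hilbert space, for $k(x,y)=e^{-|x-y|^2}$. Entropies of Gaussian layers and networks are measured on the cube $[-1,1]^a$ of their input space.

Both kinds of Gaussian layer consist of entire maps with $|f(z)|\le Ce^{2|\operatorname{Im}z|^2}$. All our layers are uniformly bounded and uniformly Lipschitz, so replacing one factor at a time gives the familiar upper bound.

**Proposition 4 Concatenation**
Split a network into consecutive subnetworks $G_1,\dots,G_q$. Then $H(\epsilon,\mathrm{MLP})\le\sum_jH(\epsilon/C,G_j)$. In the Gaussian case the $G_j$ are measured on sufficiently large fixed cubes.

The units of entropy in the two settings are
$$h_a:=\frac{p}{p+a}\,\frac{\pi^{a/2}}{\Gamma(1+a/2)}\,\frac{L^{1+a/p}}{\tau^{a/p}},\qquad \tilde h_a:=\frac{2^a}{(a+1)!}\,\frac{L^{a+1}}{(\ln L)^a}.$$
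For integer $a$, comparison with an integral gives $h_a\sim\sum_{\nu\in\mathbb Z^a}(L-\tau|\nu|^p)_+$.

**Proposition 5 Single layers and entire maps**

1. A periodic layer from $\mathbb R^a$ to $\mathbb R^b$ has $H\sim b\,h_a$. The upper bound needs only condition 1 of Definition 2.
2. A Gaussian layer has $H\le(b+o(1))\tilde h_a$ on every fixed cube.
3. A network of periodic layers with $p>1$, or of Gaussian layers, has $H=o(L^{1+d_0})$ on every fixed cube.

## 3 Networks of Periodic Kernels

In this section all layers are periodic, with common parameters $\tau>0$ and $p>1$.

### 3.1 The Effective Dimension

Define
$$D:=\max_{0\le i<l}\min(d_i,\,p\,r_i),\qquad I:=\{i<l\mid d_i=D<p\,r_i\},\qquad M:=\sum_{i\in I}d_{i+1}.\tag{2}$$

**Theorem 6 Entropy of periodic networks**
For every architecture,
$$H(\epsilon,\mathrm{MLP})=(M+o(1))\,h_D .\tag{3}$$
If $M=0$, one still has $H(\epsilon,\mathrm{MLP})\ge cL^{1+D/p}(\ln L)^{-D/p}$ for small $\epsilon$. In all cases, therefore,
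$$\ln\epsilon_n^{-1}(\mathrm{MLP})=(\ln n)^{\frac p{p+D}+o(1)}.$$

The effective dimension $D$ lies between $d_0$ and $pd_0$, and both extremes occur. Now let $W:=\max_{i<l}d_i$. The layer entropies have sum asymptotic to $h_W\sum_{i<l,\,d_i=W}d_{i+1}$, and comparison with (3) settles the question of the title.

**Corollary 7 Threshold for additivity**
A periodic network is additive if and only if $W<p\,r_i$ for every $i<l$ with $d_i=W$.

Here are some examples with $p=2$.

| Widths $d_0,\dots,d_l$ | Sum over layers | Network |
|---|---|---|
| $d,d,\dots,d$ | $ld\,h_d$ | $ld\,h_d$ |
| $d,\dots,d,1$ | $((l-1)d+1)h_d$ | $((l-1)d+1)h_d$ |
| $2,3,3,1$ | $4h_3$ | $4h_3$ |
| $2,3,2,3,1$ | $3h_3$ | $3h_3$ |
| $2,3,1,3,1$ | $2h_3$ | $h_3$ |
| $2,100,1$ | $h_{100}\asymp L^{51}$ | $L^{3-o(1)}$ |

In the third row a scalar function of two variables carries as many bits as four independent functions of three variables. Its entropy has order $L^{5/2}$, against $L^2$ for a single layer on the same inputs.

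### 3.2 Tangent Operators

The lower bound comes from one linear operator, the derivative of the network with respect to its parameters. For $\nu\ne0$ let $\phi_\nu(y):=\cos(\nu\cdot y)-1$ if the first nonzero entry of $\nu$ is positive, and $\phi_\nu(y):=\sin(\nu\cdot y)$ otherwise. Use indices $\omega=(i,v,\nu)$ with $0\le i<l$, $1\le v\le d_{i+1}$ and $\nu\in\mathbb Z^{d_i}\setminus\{0\}$. Each finitely supported real vector $\theta=(\theta_\omega)$ defines a composition $f_\theta$ with layers
$$f_{i+1}=\sum_{v,\nu}\theta_{(i,v,\nu)}\,\phi_\nu\,e_v .$$
All these layers fix the origin. Write $\Omega_K$ for the set of indices with $\|\nu\|_\infty\le K$. The *$n$-jet* of a map is its Taylor polynomial of degree $n$ at the origin, and $\operatorname{ord}$ is its order of vanishing there.

**Proposition 8 From rank to entropy**
Fix $K$. Let $\Omega$ be a set of $N$ indices with $|\nu|\le L$, and let $1\le n\le L$. Suppose that the $n$-jets of $\partial f_\theta/\partial\theta_\omega$, $\omega\in\Omega$, are linearly independent at some $\theta^*$ supported on $\Omega_K$. Then, for small $\epsilon$,
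$$H(\epsilon,\mathrm{MLP})\ge\sum_{(i,v,\nu)\in\Omega}(L-\tau|\nu|^p)-C_KNn\ln L .\tag{4}$$

The network $f_{\theta^*}$ need not obey the weight constraints, and no bound on singular values is assumed. Integrality supplies such a bound, as it does in transcendence proofs. Relating the entropy of a polynomial image to the derivative is in the spirit of Yomdin [1983].

### 3.3 Bounds on the Rank

The error in (4) is negligible only if independence is visible in jets of order $o(L/\ln L)$. A layer of input width $a$ has about $m^a$ relevant coefficients, where $m\asymp L^{1/p}$. Behind a bottleneck of width $r$ they must be read from a jet in $r$ variables, whose order must then be at least about $m^{a/r}$. This is the origin of the threshold $a<pr$. The next two statements show that this order suffices.

Let $\mathcal T_m$ be the space of complex trigonometric polynomials on $\mathbb R^a$ with frequencies $\|\nu\|_\infty\le m$. For integers $K\ge2$ and $r\ge1$ put
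$$s(u):=\sin^Ku,\qquad\sigma(y):=(s(y_1),\dots,s(y_r)),$$
where coordinates that $y$ lacks are read as zero.

**Proposition 9 A zero estimate**
Let $1\le r\le a\le w$ and $m\ge K$. There are $A_1,\dots,A_w\in\mathbb R^r$, with $A_v=e_v$ for $v\le r$, such that the following holds. Let $A$ be the matrix with rows $A_1,\dots,A_a$. If $P_1,\dots,P_w\in\mathcal T_m$ are not all zero, then
$$U_P(t):=P_1(At)+\sum_{v=2}^wP_v(At)\cos(A_v\cdot\sigma(t)),\qquad t\in\mathbb R^r,$$
satisfies $\operatorname{ord}U_P\le Cm^{a/r}$. The constant depends only on $w$.

For pure exponential sums the exponent $a/r$ is familiar from the interpolation estimates of Masser [1983]. We give a direct proof. It matters that $C$ does not depend on $K$.

**Proposition 10 Almost full rank**
Let $I'\subset\{0,\dots,l-1\}$ be nonempty with $d_i=a$ for all $i\in I'$, and let $r:=r_{\max I'}$. Denote by $\Omega(I',m)$ the set of indices in $\Omega_m$ with $i\in I'$. There is a constant $C_0$, depending only on the architecture, with this property. For every $K\ge2$ and all large $m$, there are $n\le C_0K^lm^{a/r}$ and $\theta^*$ supported on $\Omega_K$ at which the $n$-jets of $\partial f_\theta/\partial\theta_\omega$, $\omega\in\Omega(I',m)$, span a space of dimension at least
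$$|\Omega(I',m)|-C_0m^a/K .$$

The cosine factors in $U_P$ keep the output coordinates of one layer apart. Different layers are kept apart because each application of $\sigma$ multiplies orders of vanishing by $K$.

## 4 Gaussian RBF Networks

A Gaussian layer on a cube already comes within a power of $\ln L$ of the ceiling in Proposition 5(3). Extra width therefore cannot raise the exponent. Depth still counts in full.

**Theorem 11 Entropy of Gaussian networks**
Let $d:=d_0$ and suppose $d_i\le d$ for all $i<l$. Let $q$ be the least $i<l$ with $d_i<d$, or $q:=l$ if there is none. Then a network of Gaussian layers satisfies
$$H(\epsilon,\mathrm{MLP})\sim(d_1+\dots+d_q)\,\frac{2^d}{(d+1)!}\,\frac{\ln^{d+1}(1/\epsilon)}{(\ln\ln(1/\epsilon))^d}.\tag{5}$$

The case $l=1$ gives the entropy of each layer. If $d_i>d_0$ for some $i<l$, Proposition 5(3) shows that the network is not additive. Together with (5) this covers all architectures.

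**Corollary 12 Additivity for the Gaussian kernel**
A Gaussian network is additive if and only if $r_i=W$ for every $i<l$ with $d_i=W$.

Here the relevant jets have order comparable to $L/\ln L$, so an error like that in (4) would be as large as the main term. We construct a packing directly instead, from the following building blocks.

**Proposition 13 Prescribed jets**
Let $P$ be a real polynomial of degree $m\ge1$ in at most $w$ variables, whose coefficients have absolute sum at most $w$. There is a finite Gaussian expansion $[P]=\sum_j\alpha_jk(x_j,\cdot)$ with
$$[P](y)=P(y)+O(|y|^{m+1}),\qquad\sum_j|\alpha_j|\le(Cm)^{m/2},$$
where $C$ depends only on $w$.

## 5 Finite Samples and Prediction

Suppose $T$ independent inputs are drawn uniformly from the torus or the cube, and the outputs of $f\in F$ are observed with independent standard Gaussian noise. Let $P_f^T$ be the law of the sample. The minimax cumulative risk of sequential prediction under logarithmic loss is
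$$R_T(F):=\inf_Q\sup_{f\in F}\mathrm{KL}(P_f^T\,\|\,Q).$$
Its connection with entropy is standard [Haussler and Opper, 1997, Yang and Barron, 1999].

**Corollary 14 The cost of learning adds up**
Theorems 6 and 11 also hold for the $L_2$ norm, and for the maximum over a regular grid of $O(L^{2d_0})$ points. For the additive networks of Corollaries 7 and 12, as $T\to\infty$,
$$R_T(\mathrm{MLP})\sim H(T^{-1/2},\mathrm{MLP})\sim\sum_{i=1}^lR_T(F_i).$$

Learning such a network from its inputs and outputs thus costs asymptotically as much as learning every layer from a separate sample of its own.

## 6 Discussion

Corollaries 7 and 12 decide, for every architecture, whether the concatenation bound is asymptotically exact. Where it is, no other covering argument can improve the leading term. The equality of rates observed by Smola et al. [2000] for identical layers conceals a factor of exactly $l$ in the entropy. For periodic kernels it does not extend to layers of unequal width.

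Two cases lack a leading constant: periodic networks with $M=0$, where our bounds differ by a power of $\ln\ln(1/\epsilon)$, and Gaussian networks with a hidden width above the input width. The constant in (5) is proved for unrestricted centres. Our estimates are also not uniform in the depth, and for small weights they cannot be: at a fixed resolution, compositions of contractions have entropy bounded independently of $l$ [Sonoda et al., 2025].

## 7 Appendix: A Remark on Exponential Decay

For $p>1$, identical layers add however small their weights are. This fails at $p=1$.

Fix $0<\delta<1$. On the strip $|\operatorname{Im}z|\le(1-\delta)\tau$, condition 1 of Definition 2 gives $|f(z)|\le C\sum_\nu e^{-\delta\tau|\nu|}$. If the weights, and hence $C$, are small enough, this is at most $(1-\delta)\tau$. Each layer then maps its strip into the strip of the next. The whole network is bounded on the first strip, so its Fourier coefficients are $O(e^{-(1-\delta)\tau|\nu|})$. Proposition 5(1) yields
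$$H(\epsilon,\mathrm{MLP})\le\big((1-\delta)^{-d_0}d_l+o(1)\big)h_{d_0}$$
at every depth. For small $\delta$, a network of identical layers has scarcely more entropy than one of them.

## 8 Appendix: Proofs

*Proof* **(Proposition 5)** For part 1, discard the frequencies with $\tau|\nu|^p>2L$, which contribute $o(\epsilon)$. Round the remaining $O(L^{a/p})$ real coefficients to multiples of $\epsilon/L^C$. This gives a cover. Conversely, by condition 2 and convexity, the layer contains every finite Fourier sum with real coefficients bounded by $c(1+|\nu|)^{-a-1}\lambda_\nu$. Restricting these to multiples of $C\epsilon$ gives a packing. In both counts a coefficient takes $\exp((L-\tau|\nu|^p)_++O(\ln L))$ values.

Next suppose a class is bounded by $e^{o(L)}$ on the polydisc of radius $Be^\kappa$, where $1\le\kappa\le\ln L$. By Cauchy's estimate, the Taylor term of index $\alpha$ is at most $e^{o(L)-\kappa|\alpha|}$ on $[-B,B]^a$. Truncation and rounding give
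$$H\le(b+o(1))\sum_\alpha(L-\kappa|\alpha|)_+\sim\frac{bL^{a+1}}{(a+1)!\,\kappa^a}.\tag{6}$$
For a Gaussian layer take the radius $(L/\ln L)^{1/2}$, so that $\kappa\sim\frac12\ln L$. This proves part 2.

In part 3, each layer is entire and uniformly bounded on every strip $|\operatorname{Im}z|\le R$. The same then holds for the network. In the Gaussian case apply (6) with an arbitrarily large constant $\kappa$. In the periodic case the Fourier coefficients are $O(e^{-R|\nu|})$ for every $R$. Apply the upper bound of part 1 with $(p,\tau)=(1,R)$ and let $R\to\infty$. ∎

*Proof* **(Proposition 8)** Put $\beta_\omega:=c|\nu|^{-w-1}\lambda_\nu$. For small $c$, condition 2 and convexity show that $f_\theta\in\mathrm{MLP}$ whenever all $|\theta_\omega|\le2\beta_\omega$.

The derivatives of $\phi_\nu$ at $0$ are integers, and $\phi_\nu(0)=0$. By the chain rule, each component of $\partial^\alpha f_\theta(0)$ with $|\alpha|\le n$ is a polynomial in $\theta$ with integer coefficients. It has degree at most $n$ in the parameters of each layer, hence total degree at most $nl$. By hypothesis we can select $N$ of these polynomials, forming a vector $\Psi(\theta)$, such that
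$$J(\theta):=\det(\partial\Psi/\partial\theta_\omega)_{\omega\in\Omega}$$
is nonzero at $\theta^*$. The polynomial $J$ has integer coefficients and degree at most $\Delta:=Nnl\le L^C$.

Let $Q:=\lceil\Delta/\min_{\Omega_K}\beta_\omega\rceil$. The restriction of $J$ to vectors supported on $\Omega_K$ is a nonzero polynomial. It is therefore nonzero at some such vector $\theta^0$ with coordinates in $\{0,1/Q,\dots,\Delta/Q\}$. Since $Q^\Delta J(\theta^0)$ is an integer, $|J(\theta^0)|\ge Q^{-\Delta}$. Every point of the $N$-dimensional box $\Theta:=\theta^0+\prod_{\omega\in\Omega}[-\beta_\omega,\beta_\omega]$ gives a member of MLP.

Let $P$ be a univariate polynomial of degree at most $\Delta$ on an interval with normalized measure. Its Legendre expansion gives $\|P\|_\infty\le(\Delta+1)\|P\|_2$, and hence $\|P\|_\infty\le(\Delta+1)^2\|P\|_1$. Applying this in each variable,
$$\int_\Theta|J|\ge Q^{-\Delta}(\Delta+1)^{-2N}\prod_{\omega\in\Omega}2\beta_\omega .$$
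By Bézout's inequality, a point has at most $(nl)^N$ preimages in $\Theta$ under $\Psi$ at which $J\ne0$. The area formula now gives
$$\operatorname{vol}\Psi(\Theta)\ge(nl)^{-N}\int_\Theta|J|\ge e^{-C_KNn\ln L}\prod_{\omega\in\Omega}\lambda_\nu .\tag{7}$$

Finally let $g$ be the difference of two networks at distance at most $2\epsilon$. It is bounded by a constant on $\|\operatorname{Im}z\|_\infty\le1$. For real $x,y$ with $\|y\|_\infty\le1/L$, the three lines theorem applied to $\zeta\mapsto g(x+\zeta Ly)$ gives
$$|g(x+\mathrm iy)|\le(2\epsilon)^{1-1/L}C^{1/L}\le C'\epsilon.$$
Cauchy's estimate yields $|\partial^\alpha g(0)|\le C'\epsilon\,n!L^n\le C'\epsilon L^{2n}$ for $|\alpha|\le n$. Hence $\operatorname{vol}\Psi(\Theta)\le\mathcal N(\epsilon,\mathrm{MLP})(C'\epsilon L^{2n})^N$. With (7) this proves (4). ∎

*Proof* **(Proposition 9)** *Step 1: choice of the plane.* Let $m':=9^wm$ and let $q$ be the least positive integer with $q^r>2m'$. For $0\le j<r$ and $0\le v<a$ put
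$$\pi_j(X):=\prod_{0\le u<j}(X-u)\prod_{j+a-r<u<a}(X-u),\qquad E_{vj}:=\pi_j(v)\,q^{v-j}.$$
Each $\pi_j$ has degree $r-1$, and $E_{vj}=0$ unless $j\le v\le j+a-r$. So $E$ is an integer $a\times r$ matrix with entries $O(q^{a-r})$. Its top $r\times r$ block $E_0$ is triangular with nonzero diagonal. In particular the $\pi_j$ form a basis of the polynomials of degree below $r$.

Suppose $\nu\in\mathbb Z^a\setminus\{0\}$ and $E^T\nu=0$. Then $\sum_v\nu_v\pi(v)q^v=0$ for every $\pi$ of degree below $r$. Thus $\sum_v\nu_vX^v$ has an $r$-fold zero at $q$, and is divisible by $(X-q)^r$ in $\mathbb Z[X]$. Its lowest nonzero coefficient is a multiple of $q^r>2m'$. Consequently $E^T$ is injective on the integer points with $\|\nu\|_\infty\le m'$.

For $0\ne Q\in\mathcal T_{m'}$, it follows that $Q(Et)$ is a nonzero trigonometric polynomial with frequencies $O(m'q^{a-r})=O(m^{a/r})$. After multiplication by an exponential, it is a nonzero polynomial of degree $O(m^{a/r})$ in the local coordinates $e^{\mathrm it_u}-1$. With $A:=EE_0^{-1}$, whose first $r$ rows form the identity, we obtain
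$$\operatorname{ord}Q(At)\le C_1m^{a/r}\qquad(0\ne Q\in\mathcal T_{m'}).\tag{8}$$
Statement (8) says that a linear map from $\mathcal T_{m'}$ to a space of jets is injective. It therefore survives small changes of $A$. Perturb the rows $A_{r+1},\dots,A_a$, and choose $A_{a+1},\dots,A_w$, so that $0,\pm A_1,\dots,\pm A_w$ are distinct.

*Step 2: elimination.* Expanding the cosines gives $U_P(t)=V(At)$, where
$$V=\sum_{j=1}^RQ_je^{\psi_j},\qquad\psi_j(y)=\mathrm i\,\xi_j\cdot\sigma(y).$$
Here $1\le R<2w$, the $Q_j\in\mathcal T_m$ are nonzero, and the $\xi_j\in\mathbb R^r$ are distinct. Let $\partial$ be the derivative in the direction $A(1,\dots,1)^T$, which is tangent to the plane $y=At$. If $R>1$, replace $V$ by
$$Q_R\,\partial V-(\partial Q_R+Q_R\,\partial\psi_R)V=\sum_{j<R}\big(Q_R\,\partial Q_j-Q_j\,\partial Q_R+Q_jQ_R\,\partial(\psi_j-\psi_R)\big)e^{\psi_j}.$$
This lowers the order of vanishing along the plane by at most one.

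The new coefficients are nonzero. Indeed $\partial(\psi_j-\psi_R)=\mathrm i\sum_{u\le r}(\xi_j-\xi_R)_u\,s'(y_u)$. Choose $u$ with $(\xi_j-\xi_R)_u\ne0$. The highest power of $e^{\mathrm iy_u}$ in the third term exceeds that in $Q_jQ_R$ by $K$, so the first two terms cannot cancel it.

The step replaces a frequency bound $\mu\ge K$ by $2\mu+K\le3\mu$. After $R-1$ steps we reach a single term $Qe^{\psi_1}$ with $0\ne Q\in\mathcal T_{m'}$. By (8), $\operatorname{ord}U_P\le C_1m^{a/r}+2w$. ∎

*Proof* **(Proposition 10)** Take the $A_v$ from Proposition 9, and let $n_0:=\lceil Cm^{a/r}\rceil$ be its bound on the order. Assume $n_0>K^l$ and put $n:=K^ln_0$. For real $\eta$ consider the layers
$$f_j(y):=(A_v\cdot\sigma(y))_{v\le d_j}+\eta^j\,s'(y_1)\Big(\sum_{v=2}^{d_{j-1}}\sin y_v\Big)e_1,\qquad1\le j\le l .$$
They fix the origin, and their parameter vector is supported on $\Omega_K$. Feed in $y^{(0)}:=(A_v\cdot t)_{v\le d_0}$ with $t\in\mathbb R^r$, and let $y^{(j)}:=f_j(y^{(j-1)})$. Writing $f_j'$ for the Jacobian matrix, define row vectors by
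$$G_l:=\big(1,\ \eta^{l+1}\cos y^{(l)}_2,\ \dots,\ \eta^{l+1}\cos y^{(l)}_{d_l}\big),\qquad G_{j-1}:=G_j\,f_j'(y^{(j-1)}).$$
For $\omega=(i,v,\nu)$ the chain rule gives
$$G_l\,\frac{\partial f_\theta}{\partial\theta_\omega}(y^{(0)})=G_{i+1,v}\;\phi_\nu(y^{(i)}).\tag{9}$$
Restriction to the plane and multiplication by $G_l$ act linearly on $n$-jets. It suffices to bound from below the rank of the jets of (9) as functions of $t$.

*Step 1: the limit $\eta\to0$.* All quantities are entire in $(t,\eta)$, and $O(\eta^j)$ will mean divisibility by $\eta^j$. Put $g_j:=\prod_{j\le u<l}s'(y_1^{(u)})$. We claim that
$$G_{j,1}=g_j+O(\eta),\qquad G_{j,v}=\eta^{j+1}\big(g_j\cos y_v^{(j)}+O(\eta)\big)\quad(v\ge2).\tag{10}$$
This holds for $j=l$. If it holds for some $j\ge1$, then
$$G_{j-1,v}=G_{j,1}\,\partial_vf_{j,1}(y^{(j-1)})+O(\eta^{j+1}).$$
Since $A_1=e_1$, we have $\partial_1f_{j,1}=s'(y_1)+O(\eta)$, and $\partial_vf_{j,1}=\eta^js'(y_1)\cos y_v$ for $v\ge2$. This gives (10) for $j-1$.

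Divide the functions (9) with $v\ge2$ by $\eta^{i+2}$. By (10) they remain entire in $(t,\eta)$. Their rank for small $\eta\ne0$ is at least their rank at $\eta=0$.

Now set $\eta=0$, and let $t^{(i)}$ be the $i$-th iterate of $\sigma$ at $t$. All widths up to index $\max I'$ are at least $r$. For $i\in I'$ we therefore have $y^{(i)}=At^{(i)}$ and $y_v^{(i+1)}=A_v\cdot\sigma(t^{(i)})$. The rescaled functions belonging to $i$ thus span
$$\{g_{i+1}\,U_P(t^{(i)})\mid P\in\mathcal E_i\}.\tag{11}$$
Here $\mathcal E_i$ is the space of $d_{i+1}$-tuples of real members of $\mathcal T_m$ that vanish at $0$, padded with zeros to length $w$. Note that $\sum_{i\in I'}\dim\mathcal E_i=|\Omega(I',m)|$.

*Step 2: separation of the layers.* Let $\mathcal E_i'\subset\mathcal E_i$ be the subspace on which $\operatorname{ord}U_P\ge2n_0/K$. Counting monomials in $r$ variables bounds its codimension by
$$(2n_0/K+1)^r\le(3n_0)^r/K\le Cm^a/K,$$
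with $C$ independent of $K$.

Composition with $\sigma$ replaces each $t_u$ by $t_u^K$ in the lowest homogeneous part of a function, so it multiplies the order by $K$. Also $\operatorname{ord}g_{i+1}=\sum_{i<u<l}(K-1)K^u<K^l<n_0$. By Proposition 9, for $0\ne P\in\mathcal E_i'$ the function in (11) has order in
$$[\,2K^{i-1}n_0,\ 2K^in_0).$$
These intervals are disjoint for different $i$ and lie below $n$. A sum of functions of distinct orders has the least of those orders. Hence $\bigoplus_{i\in I'}\mathcal E_i'$ maps injectively to the $n$-jets, which proves the rank bound. ∎

*Proof* **(Theorem 6)** *Upper bound.* Let $j$ be the least index below $l$ with $pd_j\le D$, or $j:=l$ if there is none. If $j<l$, Proposition 5(3) bounds the entropy of the subnetwork formed by layers $j+1,\dots,l$ by $o(L^{1+d_j})=o(h_D)$. For $i<j$ we have $pr_i>D$, so (2) forces $d_i\le D$, with equality exactly when $i\in I$. No $i\ge j$ belongs to $I$. Propositions 4 and 5(1) give $H\le(M+o(1))h_D$.

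*Lower bound for $M>0$.* Apply Proposition 10 with $I'=I$, $a=D$ and $m:=\lceil(L/\tau)^{1/p}\rceil$. Since $D<pr$, for fixed $K$ we have
$$n\ln L=O(L^{D/(pr)}\ln L)=o(L).$$
Choose a maximal subset of $\Omega(I,m)$ with independent jets, and delete its members with $\tau|\nu|^p>L$. Proposition 8 gives
$$H(\epsilon,\mathrm{MLP})\ge M\sum_{\nu\ne0}(L-\tau|\nu|^p)_+-C_0Lm^D/K-o(Lm^D).$$
Divide by $h_D\asymp Lm^D$, let $\epsilon\to0$, and then let $K\to\infty$.

*Lower bound for $M=0$.* Let $i$ attain the maximum in (2), and put $a:=d_i$, $r:=r_i$. As $I$ is empty, $a\ge pr=D$. Apply Proposition 10 with $I'=\{i\}$, a fixed $K\ge\max(2,C_0)$, and $m:=\lfloor\delta(L/\ln L)^{r/a}\rfloor$. It provides at least $m^a$ independent jets, all with $\tau|\nu|^p=O(L/\ln L)$. For a small fixed $\delta$ we have $C_Kn\ln L\le L/2$. Then (4) gives $H\ge m^aL/3\ge cL^{1+r}(\ln L)^{-r}$.

The statement on $\epsilon_n$ follows by inverting $H=L^{1+D/p+o(1)}$. ∎

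*Proof* **(Proposition 13)** Use the local coordinates $u_v:=\frac{\sqrt m}2(e^{2y_v/\sqrt m}-1)$. For $|\alpha|\le m$, the binomial theorem writes $e^{-|y|^2}u^\alpha$ as a combination of the functions
$$e^{-|y|^2+2\xi\cdot y}=e^{|\xi|^2}k(\xi,y),\qquad|\xi|^2\le m.$$
As a kernel expansion it has total weight at most $e^mm^{m/2}$.

On the polydisc $|u_v|\le1/4$ the inverse map $y(u)$ is holomorphic, with $|y_v|\le1/2$. The Taylor coefficients of $e^{y\cdot y}P(y)$ with respect to $u$ are therefore at most $we^w4^{|\alpha|}$. Truncate this series at degree $m$ and multiply by $e^{-|y|^2}$. There are at most $(m+1)^w$ terms, so the result has both properties. ∎

*Proof* **(Theorem 11)** If $q<l$, the layers after the $q$-th together have entropy $o(L^{1+d_q})=o(\tilde h_d)$. Propositions 4 and 5 give the upper bound.

*Step 1: a family of networks.* Fix a large integer $K$, and let $\epsilon$ be small in terms of $K$. Put
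$$n:=\lfloor2L/\ln L\rfloor,\qquad N:=\lceil2n/K\rceil,\qquad\gamma:=e^{-3wL/K},\qquad b:=d_q .$$
With a small constant $c=c(K)\le1$ define
$$f_j^0:=c\sum_v[y_v^K]\,e_v\quad(j<q),\qquad f_q^0:=\gamma\Big[\sum_vy_v^N\Big]e_1+c\,[y_1^K]\,e_2,$$
omitting the last term if $b=1$. For $j\le q$ let
$$f_j:=f_j^0+\sum_{v\le d_j}\ \sum_{2N\le|\alpha|\le n}\theta_{jv\alpha}[y^\alpha]\,e_v,\qquad|\theta_{jv\alpha}|\le L^{-d-1-|\alpha|/2}.\tag{12}$$
The remaining layers do not depend on $\theta$:
$$f_{q+1}:=\gamma\Big[y_1+\sum_{v=2}^by_v\,y_2^{(v-1)N}\Big]e_1,\qquad f_j:=c\,[y_1]\,e_1\quad(j>q+1).$$
By Proposition 13 these maps obey the weight constraints. This includes the Hilbert space constraint, because $k(x,\cdot)$ has norm one. If $q=l$, then $f_{q+1}$ is an auxiliary scalar layer. It is uniformly Lipschitz, so it suffices to separate the extended networks by more than $C\epsilon$. Write $f_\theta$ for the first output coordinate of the composition.

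*Step 2: leading monomials.* Call the lowest nonzero homogeneous part of a function its leading form. Let $y$ be the input of layer $q$ and $z:=f_q(y)$. For every $\theta$, the leading forms of $z_1$ and $z_2$ are $\gamma\sum_vy_v^N$ and $cy_1^K$, and the other $z_v$ have order at least $2N$.

It follows that $\partial_vf_{q+1,1}(z)$ has leading form $\gamma(cy_1^K)^{(v-1)N}$, with an extra factor $N+1$ when $v=2$. The remainder in Proposition 13 does not interfere, since its gradient at $z$ has order greater than $(b-1)KN$ in $y$. Moreover, $f_{q+1,1}\circ f_q$ has leading form $\gamma^2\sum_vy_v^N$. For $j<q$ the Jacobian matrix of $f_j$ is $cK\operatorname{diag}(y_v^{K-1})+O(|y|^K)$.

Put $S:=K^{q-1}$. By the chain rule, the leading form of $\partial f_\theta/\partial\theta_{jv\alpha}$ in the input $x$ is a multiple of the single monomial
$$x_v^{NS-K^j}\,x^{K^{j-1}\alpha}\quad(j<q),\qquad\qquad x_1^{(v-1)KNS}\,x^{S\alpha}\quad(j=q).\tag{13}$$
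Its degree is $O_K(n)=o(L)$. Its coefficient is independent of $\theta$ and is at least $\gamma^2c^{C_Kn}\ge e^{-7wL/K}$.

The monomials (13) are pairwise distinct. Indeed, their degree minus $NS$ lies in $(K^{j-2}n,K^{j-1}n]$ for $j<q$, and is at least $NS>K^{q-2}n$ for $j=q$. This identifies $j$. For $j<q$, the variable $x_v$ is the only one with exponent above $K^{j-1}n$, because $NS-K^j\ge(N-1)K^j>K^{j-1}n$. For $j=q$ the degree identifies $v$, because $KN>n$. Once $j$ and $v$ are known, so is $\alpha$.

*Step 3: the packing.* Restrict the parameters in (12) to integer multiples of $e^{-L+9wL/K}$. For two distinct choices,
$$f_\theta-f_{\theta'}=\sum_{j,v,\alpha}(\theta-\theta')_{jv\alpha}\int_0^1\frac{\partial f}{\partial\theta_{jv\alpha}}\Big|_{\theta'+u(\theta-\theta')}\,du .$$
Among the indices at which $\theta$ and $\theta'$ differ, take one whose monomial (13) has least degree. No other summand contains that monomial. So $g:=f_\theta-f_{\theta'}$ has a Taylor coefficient of degree $o(L)$ and modulus at least $e^{-L+2L/K}$.

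Suppose $|g|\le C\epsilon$ on the cube. For $x+\mathrm iy$ in the polydisc of radius $\varrho<1/2$, apply the two constants theorem to $\zeta\mapsto g(x+\zeta y/(2\varrho))$ on the upper half of the unit disc. This function is uniformly bounded, and is at most $C\epsilon$ on the diameter. The harmonic measure of the diameter at $2\mathrm i\varrho$ tends to one as $\varrho\to0$. For a suitable $\varrho=\varrho(K)$ we get $|g|\le C'\epsilon^{1-1/K}$ on the polydisc. Cauchy's estimate then bounds the coefficient above by $e^{-L+L/K+o(L)}$, a contradiction.

The networks therefore form a packing. The logarithm of its size is at least
$$(d_1+\dots+d_q)\sum_{2N\le|\alpha|\le n}\Big(L-\tfrac12|\alpha|\ln L-\frac{9wL}K-(d+1)\ln L\Big).$$
The sum equals $(1+O(1/K)+o(1))\,Ln^d/(d+1)!$, with an implied constant independent of $K$. Since $Ln^d/(d+1)!\sim\tilde h_d$, letting $\epsilon\to0$ and then $K\to\infty$ proves (5). ∎

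*Proof* **(Corollary 14)** A difference $g$ of two networks lies within $\epsilon^2$ of a trigonometric or algebraic polynomial $P$ of degree $O(L)$. By the inequalities of Bernstein and Markov, $P$ has Lipschitz constant $O(L^2)\|P\|_\infty$. Hence $\|g\|_\infty\le L^C(\|g\|+\epsilon^2)$, where $\|\cdot\|$ is the $L_2$ norm or the maximum over a grid of mesh $cL^{-2}$. The entropy in either norm thus lies between $H(L^{C'}\epsilon,\mathrm{MLP})$ and $H(\epsilon,\mathrm{MLP})$. This proves the first assertion.

We have $\mathrm{KL}(P_f^T\|P_g^T)=\frac T2\|f-g\|_2^2$. Taking $Q$ to be the uniform mixture over a $T^{-1/2}$-cover gives $R_T\le H(T^{-1/2},\mathrm{MLP})+\frac12$.

Conversely, take a maximal $\epsilon$-packing in $L_2$ with $\epsilon^2=(\ln T)^{w+2}/T$. Its cardinality $\mathcal M$ satisfies $\ln\mathcal M\sim H(T^{-1/2},\mathrm{MLP})=O((\ln T)^{w+1})$. The networks are uniformly bounded, so the laws of two members have Hellinger affinity
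$$\big(\mathbb E\,e^{-|f(X)-g(X)|^2/8}\big)^T\le e^{-cT\epsilon^2}.$$
Maximum likelihood therefore identifies the true member with error probability at most $\mathcal Me^{-cT\epsilon^2}\to0$. By Fano's inequality, the mutual information between a uniformly chosen member and the sample is $(1-o(1))\ln\mathcal M$. This is a lower bound for $R_T$. The same argument applies to each layer, and additivity completes the proof. ∎
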